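# Provably Efficient Shampoo with Stale Preconditioners: Tight Bounds on the Number of Refreshes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the Shampoo optimizer has to recompute its preconditioner. We consider an $m\times n$ parameter with $m\le n$, $T$ steps, and a budget of $B$ refreshes whose times are either fixed in advance or chosen adaptively. In both models we determine, up to absolute constants, the factor by which the regret must exceed the guarantee of fully updated one-sided Shampoo. If $G_tG_t^\top\preceq\Sigma$ for all gradients and an unknown $\Sigma$, that guarantee is $\sqrt T\operatorname{tr}\Sigma^{1/2}$. The optimal factor is then $1+\sqrt{m/B}$ for fixed schedules and $1+\sqrt m/B$ for adaptive ones. In particular, $\lceil\sqrt m\rceil$ eigendecompositions in total preserve the rate of Shampoo in nonsmooth stochastic convex optimization, however long the run. For the stronger pathwise guarantee, the optimal factors are $(T/B)^{1/4}$ and $1+\sqrt{m\log T/B}$, each capped at $\sqrt m$. Our algorithms use the standard preconditioner and a scalar trigger. Our lower bounds allow any frozen positive semidefinite preconditioner, arbitrary step sizes and weight decay, and two forms of eigenvalue correction.

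## 1 Introduction

Matrix-preconditioned methods such as Shampoo (Gupta et al., 2018) are now used to train large neural networks. Given gradients $G_1,G_2,\dots\in\mathbb R^{m\times n}$, one-sided Shampoo accumulates $L_t=\sum_{s\le t}G_sG_s^\top$ and moves along $-L_t^{-1/2}G_t$. Its regret against the spectral-norm ball is $O(\operatorname{tr}L_T^{1/2})$. This gives the rate $O(\operatorname{tr}\Sigma^{1/2}/\sqrt T)$ in stochastic convex optimization when $\mathbb E[G_tG_t^\top]\preceq\Sigma$ (Xie et al., 2025; An et al., 2025).

These guarantees assume a new inverse root at every step. Matrix decompositions are much slower than matrix products on accelerators, so implementations reuse a *stale* root for many steps (Anil et al., 2020; Shi et al., 2023). They compensate with step-size grafting, damping or eigenvalue correction (Vyas et al., 2024; Eschenhagen et al., 2025). Existing analyses bound the error caused by particular schemes (Feinberg et al., 2023; Nam and Ahn, 2026). To our knowledge, it has remained open how many refreshes are needed to keep the guarantees, and how much is lost with fewer.

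We answer both questions in two models. In the *fixed schedule model*, the refresh times are set before the run. In the *adaptive refresh model*, they may depend on the gradients. We measure a method by its *overhead*, the worst-case ratio between its regret and a guarantee of fully updated Shampoo. The table gives the optimal overhead with $B$ refreshes, up to absolute constants, for $m$ above an absolute constant and $T\ge m^3$.

| Guarantee | Fixed schedule | Adaptive refresh |
|---|---|---|
| Pathwise: $\operatorname{tr}L_T^{1/2}+m$ | $\min\{\sqrt m,\ (T/B)^{1/4}\}$ | $\min\{\sqrt m,\ 1+\sqrt{m\log T/B}\}$ |
| Envelope: $\sqrt T\operatorname{tr}\Sigma^{1/2}$ | $1+\sqrt{m/B}$ | $1+\sqrt m/B$ |

We make three contributions.

- In the *fixed schedule* model, we show that periodic refreshing is optimal. Constant overhead takes $\Theta(T)$ refreshes for the pathwise guarantee and $\Theta(m)$ for the envelope guarantee.
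- In the *adaptive refresh* model, we propose two triggers that monitor only the inner product of the gradient and the step. They reduce these counts to $\Theta(m\log T)$ and $\Theta(\sqrt m)$. The last count is sublinear in the dimension and independent of the horizon.
- We prove all four matching lower bounds with one construction. They hold for every deterministic method that takes preconditioned gradient steps between refreshes, in the sense of Definition 3.3.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 treat the two models, and Section 6 concludes. All proofs are in the appendix.

**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\|X\|_H^2=\langle X,HX\rangle$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only. We use three standard facts about $m\times m$ positive semidefinite (PSD) matrices. The square root is operator monotone. The map $M\mapsto\operatorname{tr}M^{1/2}$ is subadditive. Finally, $\sqrt{\operatorname{tr}M}\le\operatorname{tr}M^{1/2}\le\sqrt{m\operatorname{tr}M}$.

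## 2 Related Works

**Adaptive Matrix Preconditioning.** Duchi et al. (2011) introduced full-matrix AdaGrad, and Gupta et al. (2018) proposed Shampoo as a Kronecker-factored version. Xie et al. (2025) and An et al. (2025) showed that preconditioning one side gives a better bound than preconditioning both, which is why we take the one-sided bound as our target. Jiang et al. (2026) obtained this bound without quadratic projections.

**Stale Preconditioners.** The closest works are those of Feinberg et al. (2023) and Nam and Ahn (2026). The former showed, under stochastic assumptions on the gradients, that skipping updates in AdaGrad costs at most a logarithmic factor. The latter bounded a discounted regret of stale Shampoo, with a staleness term that depends on the period and on inverse powers of the damping. They proposed to adapt both quantities. Eschenhagen et al. (2025) gave an adaptive criterion for refreshing the eigenbasis. For Newton-type methods, Doikov et al. (2023) studied the reuse of Hessians. Their analysis relies on a Lipschitz Hessian, which has no counterpart here.

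**Learning with Limited Adaptivity.** Abbasi-Yadkori et al. (2011) update a linear bandit policy only when a determinant doubles, and Han et al. (2020) studied fixed batches. Wang et al. (2021) compared both models in reinforcement learning. They used a telescoping log-determinant to count the batches in which stale and fresh bonuses differ. The proof of Theorem 5.2 uses this counting technique, with a new determinant that involves the unknown $\Sigma$ and is never computed. Our lower bounds use the orthogonal-gradient adversary of Abernethy et al. (2008), which Chen et al. (2020) adapted to switching constraints. Those constraints freeze the iterate, whereas our methods move at every step.

## 3 Preliminaries

### 3.1 Online Matrix Optimization

Let $m\le n$, so that the shorter side is preconditioned. In round $t=1,\dots,T$, the learner plays $X_t\in\mathbb R^{m\times n}$ and then receives $G_t\in\mathbb R^{m\times n}$. Define
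$$
\operatorname{Regret}(T)=\max_{\|U\|_{\rm op}\le1}\sum_{t=1}^T\langle G_t,X_t-U\rangle=\sum_{t=1}^T\langle G_t,X_t\rangle+\Big\|\sum_{t=1}^TG_t\Big\|_* .
$$
This bounds the regret on convex losses with subgradients $G_t$. Other radii follow by scaling the iterates. We write
$$
Z_t=\sum_{s\le t}G_s,\qquad L_t=\sum_{s\le t}G_sG_s^\top,\qquad S_t=\operatorname{tr}L_t^{1/2}.
$$

### 3.2 Two Benchmarks

**Definition 3.1.** A PSD matrix $\Sigma$ is a *$\tau$-envelope* of the gradients if $\sum_{t\in I}G_tG_t^\top\preceq\tau\Sigma$ for every interval $I$ of at most $\tau$ rounds.

A $1$-envelope is a $\tau$-envelope for every $\tau$. A $\tau$-envelope gives
$$
S_T\le\sqrt{T+\tau-1}\,\operatorname{tr}\Sigma^{1/2}.\tag{1}
$$

**Definition 3.2.** The *pathwise overhead* of a method is the supremum of $\operatorname{Regret}(T)/(S_T+m)$ over sequences with $\|G_t\|_F\le1$. Given $\Gamma>0$, its *envelope overhead* is the supremum of $\operatorname{Regret}(T)/(\Gamma\sqrt T)$ over sequences that have a $1$-envelope $\Sigma$ with $\operatorname{tr}\Sigma^{1/2}\le\Gamma$.

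The term $m$ is the usual cost of unit damping. The method may know $T$ and the scalar $\Gamma$, but not $\Sigma$.

### 3.3 Models for Limited Refreshing

**Definition 3.3.** A *lazy method* is a deterministic algorithm that holds an iterate and a frozen object, called its *frame*. Both are initialized arbitrarily. After receiving $G_t$, it either *refreshes*, choosing $X_{t+1}$ and a new frame arbitrarily, or takes a *cheap step*
$$
X_{t+1}=\beta_tX_t-\mathcal P_t(G_t),\qquad\beta_t\in[0,1].
$$
The frame restricts $\mathcal P_t$ in one of three ways.

- **(F1)** $\mathcal P_t=\eta_t\mathcal P$. Here $\mathcal P$ is a frozen self-adjoint PSD operator on $\mathbb R^{m\times n}$, and $\eta_t\ge0$.
- **(F2)** $\mathcal P_t(G)=QD_tQ^\top GR$. The orthogonal matrix $Q$ and the PSD matrix $R$ are frozen, and $D_t$ is diagonal and nonnegative.
- **(F3)** $\mathcal P_t(G)=Q\big(\Omega_t\odot(Q^\top GQ')\big)Q'^\top$. The orthogonal matrices $Q,Q'$ are frozen, and $\odot$ is the entrywise product. The entries of $\Omega_t$ are nonnegative and do not increase between refreshes.

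All choices may depend on the whole history, including $G_t$.

Type (F1) covers stale one-sided Shampoo, two-sided Shampoo and full-matrix AdaGrad, with any step-size grafting. Type (F2) allows arbitrary damping and eigenvalue correction in a stale left eigenbasis. Type (F3) covers diagonal AdaGrad in a stale two-sided eigenbasis, which is SOAP (Vyas et al., 2024) with accumulation and no momentum.

A method has *budget $B$*, where $1\le B\le T$, if it refreshes at most $B$ times on every sequence under consideration. In the **fixed schedule model**, the refresh rounds do not depend on the gradients. In the **adaptive refresh model**, they are unrestricted.

## 4 Shampoo in the Fixed Schedule Model

### 4.1 Algorithm and Regret Analysis

Our algorithms are instances of the following template, which is one-sided Shampoo in dual-averaging form. A refresh costs one eigendecomposition, and all other steps are of type (F1).

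**Algorithm 1 (Lazy-Shampoo).** *Input:* $\rho>0$, a positive nondecreasing damping function $\sigma(\cdot)$, and a trigger.

1. Set $X_1=0$, $\hat S=0$ and $A=\sigma(0)I$.
2. For $t=1,\dots,T$:
   - Play $X_t$, receive $G_t$, and update $Z_t$ and $L_t$.
   - Record the *cost* $\phi_t=\langle G_t,A^{-1}G_t\rangle$.
   - If the trigger fires, set $\hat S=S_t$, $A=(L_t+\sigma(\hat S)^2I)^{1/2}$ and $X_{t+1}=-\rho^{-1}A^{-1}Z_t$.
   - Otherwise, set $X_{t+1}=X_t-\rho^{-1}A^{-1}G_t$.

**Shampoo-Periodic** uses a constant damping $\sigma$ and fires when $t$ is a multiple of $\tau=\lceil T/B\rceil$. It has budget $B$.

**Theorem 4.1.** Shampoo-Periodic satisfies the following bounds.

(a) Suppose $\|G_t\|_F\le1$ for all $t$. For any $\sigma>0$ and $\rho=(2+\sqrt\tau/\sigma)^{1/2}$,
$$
\operatorname{Regret}(T)\le\rho\,(S_T+m\sigma/2).
$$

(b) Suppose there is a $\tau$-envelope $\Sigma$ with $\operatorname{tr}\Sigma\le\gamma^2$. For $\sigma=\gamma\sqrt{\tau/m}$ and $\rho=1$,
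$$
\operatorname{Regret}(T)\le\tfrac32S_T+\gamma\sqrt{m\tau}.
$$

Part (a) with $\sigma=1$ gives pathwise overhead $O((T/B)^{1/4})$. A scalar step size achieves overhead $O(\sqrt m)$ with no refresh at all (Appendix A.3).

In part (b), staleness costs only the regret of unpreconditioned gradient descent over *one* period. It is harmless once $B\ge m\operatorname{tr}\Sigma/(\operatorname{tr}\Sigma^{1/2})^2$. Taking $\gamma=\Gamma$ gives envelope overhead $O(1+\sqrt{m/B})$.

No other fixed schedule or lazy method does better in the worst case.

**Theorem 4.2.** There are absolute constants $c,m_0>0$ such that the following holds for $m\ge m_0$ and $T\ge m^3$. Every lazy method with a fixed schedule and budget $B$ has

- pathwise overhead at least $c\min\{\sqrt m,(T/B)^{1/4}\}$, and
- envelope overhead at least $c(1+\sqrt{m/B})$.

## 5 Shampoo in the Adaptive Refresh Model

### 5.1 Algorithms and Regret Analysis

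The regret of Algorithm 1 is controlled by the total cost $\sum_t\phi_t$, which the algorithm observes. Our first trigger waits until the last computed trace no longer pays for this cost. Given $\rho\in[1,\sqrt m]$, **Shampoo-Credit** uses $\sigma(s)=\rho^{-2}+s/m$ and fires when
$$
\sum_{s\le t}\phi_s\ge7\rho^2(\hat S+1).
$$

**Theorem 5.1.** Suppose $\|G_t\|_F\le1$ for all $t$. Then Shampoo-Credit refreshes at most $(m/\rho^2)\log_2(1+\rho^2S_T/m)$ times, and
$$
\operatorname{Regret}(T)\le\tfrac92\rho S_T+4m/\rho .
$$

The envelope guarantee needs far fewer refreshes. Given $B$ and $\Gamma$, **Shampoo-Alarm** uses the constants
$$
\rho=6\Big(1+\frac{\sqrt m}{B}\Big),\qquad\sigma=\frac{\Gamma\sqrt T}{m},\qquad\theta=\frac{\rho^2\Gamma\sqrt T}{B},\qquad\tau=\Big\lceil\frac{2T}{B}\Big\rceil .
$$
It fires when, since the last refresh or the start, either $\tau$ rounds have passed or the costs sum to at least $\theta$.

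**Theorem 5.2.** Suppose there is a $\tau$-envelope $\Sigma$ with $\operatorname{tr}\Sigma^{1/2}\le\Gamma$, and $\|G_t\|_F\le g$ for all $t$. Then Shampoo-Alarm refreshes at most $B$ times, and
$$
\operatorname{Regret}(T)\le15\Big(1+\frac{\sqrt m}{B}\Big)\Gamma\sqrt T+\frac{Bmg^2}{6\Gamma\sqrt T}.
$$

The theorem constrains only sums over windows, so it also applies under a second-moment assumption.

**Corollary 5.3.** Let $f:\mathbb R^{m\times n}\to\mathbb R$ be convex and $T\ge\max\{m,2\}$. Suppose that $\|G_t\|_F\le g$ almost surely and that, conditionally on the past,
$$
\mathbb E[G_t]\in\partial f(X_t),\qquad\mathbb E[G_tG_t^\top]\preceq\Sigma_0,
$$
for a fixed unknown $\Sigma_0$ with $\operatorname{tr}\Sigma_0^{1/2}\le\Gamma_0$. Run Shampoo-Alarm with $B=\lceil\sqrt m\rceil$ and $\Gamma=\sqrt3\big(\Gamma_0+mg\sqrt{\log(mT^2)/\tau}\big)$, disabling the trigger after $B$ refreshes. Then the average iterate $\bar X$ satisfies
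$$
\mathbb Ef(\bar X)-\min_{\|U\|_{\rm op}\le1}f(U)\le O\bigg(\frac{\Gamma_0}{\sqrt T}+\frac{gm^{5/4}\sqrt{\log(mT)}}{T}\bigg).
$$

The trade-offs in Theorems 5.1 and 5.2 are optimal.

**Theorem 5.4.** There are absolute constants $c,m_0>0$ such that the following holds for $m\ge m_0$ and $T\ge m^3$. Every lazy method with budget $B$ has

- pathwise overhead at least $c\min\{\sqrt m,\,1+\sqrt{m\log T/B}\}$, and
- envelope overhead at least $c(1+\sqrt m/B)$.

**Remark 5.5.** To meet a budget $B\ge\log_2(1+T)$ in Theorem 5.1, take $\rho^2=\max\{1,m\log_2(1+T)/B\}$ and use $S_T\le\sqrt{mT}\le T$, valid for $T\ge m$. For smaller budgets, the method of Appendix A.3 matches the lower bound. The classical determinant rule also gives constant overhead with $O(m\log T)$ refreshes. With fewer refreshes, its usual analysis loses a factor $(1+T/m)^{\Theta(m/B)}$, while the optimal loss is polynomial in $m/B$.

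**Remark 5.6.** Under a $1$-envelope we can take $g=\Gamma$. Run Shampoo-Alarm with budget $\min\{B,\lceil\sqrt m\rceil\}$. For $T\ge m^{3/2}$, the last term in Theorem 5.2 is then at most $\Gamma\sqrt T$, so the envelope overhead is $O(1+\sqrt m/B)$.

**Remark 5.7.** The upper bounds use only steps of type (F1), while the lower bounds also allow (F2) and (F3). Hence these eigenvalue corrections improve the optimal worst-case overhead by at most a constant factor.

## 6 Conclusions

We have determined the price of stale preconditioners for one-sided Shampoo at every refresh budget. The pathwise guarantee needs $\Theta(T)$ scheduled or $\Theta(m\log T)$ adaptive refreshes. The envelope guarantee needs $\Theta(m)$ scheduled or $\Theta(\sqrt m)$ adaptive refreshes.

Our lower bounds concern the regret of the methods in Definition 3.3. They do not cover momentum, randomization, or entrywise scalings that can increase, such as those built from moving averages. Whether $o(\sqrt m)$ refreshes can suffice for minimizing a single fixed function also remains open.

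## Appendix A. Proof of Theorem 4.1

The following notation applies to every instance of Algorithm 1. Let $t_1<\dots<t_N$ be the refresh rounds, and put $t_0=0$ and $t_{N+1}=T$. For $j=0,\dots,N$, *phase* $j$ consists of the rounds $t_j+1,\dots,t_{j+1}$. The last phase may be empty. Define
$$
\sigma_j=\sigma(S_{t_j}),\quad A_j=(L_{t_j}+\sigma_j^2I)^{1/2},\quad M_j=L_{t_{j+1}}-L_{t_j},\quad\delta_j=S_{t_{j+1}}-S_{t_j}.
$$
Let $A_j^+=(A_j^2+M_j)^{1/2}$. The *stale cost* and *fresh cost* of phase $j$ are
$$
C_j=\operatorname{tr}(A_j^{-1}M_j),\qquad F_j=\operatorname{tr}\big((A_j^+)^{-1}M_j\big).
$$
Thus $C_j$ is the sum of $\phi_t$ over the phase, and $\sum_j\delta_j=S_T$. With constant damping we have $A_j^+=A_{j+1}$, where $A_{N+1}:=A_N^+$.

The first lemma is the standard dual-averaging bound (Duchi et al., 2011).

**Lemma A.1.** If $0\prec H_1\preceq\dots\preceq H_T$ and $X_t=-H_t^{-1}Z_{t-1}$, then
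$$
\operatorname{Regret}(T)\le\tfrac12\operatorname{tr}H_T+\tfrac12\sum_t\|G_t\|_{H_t^{-1}}^2 .
$$
In particular, Algorithm 1 satisfies
$$
\operatorname{Regret}(T)\le\frac\rho2\big(S_T+m\sigma(S_T)\big)+\frac1{2\rho}\sum_{j=0}^NC_j.\tag{2}
$$

The second lemma relates both costs to the growth of the trace.

**Lemma A.2.** For every phase, $F_j\le2\delta_j$ and $C_j\le2\delta_j+\delta_j^2/\sigma_j$.

*Proof of Theorem 4.1.* (a) If $\delta_j\le\sqrt\tau$, Lemma A.2 gives $C_j\le(2+\sqrt\tau/\sigma)\delta_j$. Otherwise,
$$
C_j\le\operatorname{tr}M_j/\sigma\le\tau/\sigma\le\delta_j\sqrt\tau/\sigma .
$$
In both cases $C_j\le\rho^2\delta_j$. Hence $\sum_jC_j\le\rho^2S_T$, and (2) gives the claim.

(b) We have $M_j\preceq\tau\Sigma$ and $A_j^{-1}\succeq A_{j+1}^{-1}$. Therefore
$$
C_j-F_j=\operatorname{tr}\big((A_j^{-1}-A_{j+1}^{-1})M_j\big)\le\tau\operatorname{tr}\big((A_j^{-1}-A_{j+1}^{-1})\Sigma\big).
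$$
The right side telescopes, and $A_0=\sigma I$. With Lemma A.2, this yields
$$
\sum_jC_j\le2S_T+\tau\operatorname{tr}\Sigma/\sigma\le2S_T+\gamma\sqrt{m\tau}.
$$
Substitute this bound and $m\sigma=\gamma\sqrt{m\tau}$ into (2). ∎

### A.1 Proof of Lemma A.1

Expanding $Z_t=Z_{t-1}+G_t$ gives
$$
2\langle G_t,X_t\rangle=\|Z_{t-1}\|^2_{H_t^{-1}}-\|Z_t\|^2_{H_t^{-1}}+\|G_t\|^2_{H_t^{-1}}.
$$
Since $Z_0=0$ and $H_t^{-1}$ is nonincreasing, summation gives
$$
2\sum_t\langle G_t,X_t\rangle\le\sum_t\|G_t\|^2_{H_t^{-1}}-\|Z_T\|^2_{H_T^{-1}}.
$$
For $\|U\|_{\rm op}\le1$, we also have
$$
-2\langle Z_T,U\rangle\le\|Z_T\|^2_{H_T^{-1}}+\|U\|^2_{H_T}\le\|Z_T\|^2_{H_T^{-1}}+\operatorname{tr}H_T .
$$
Adding the last two inequalities proves the first claim.

Algorithm 1 plays $X_t=-H_t^{-1}Z_{t-1}$ with $H_t=\rho A_j$ in phase $j$. These matrices are nondecreasing by operator monotonicity, and $\operatorname{tr}A_j\le S_T+m\sigma(S_T)$. This gives (2). ∎

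### A.2 Proof of Lemma A.2

Drop the index $j$ and let $\Delta=A^+-A\succeq0$. Then
$$
M=A\Delta+\Delta A+\Delta^2=A^+\Delta+\Delta A^+-\Delta^2 .
$$
Consequently,
$$
F\le2\operatorname{tr}\Delta,\qquad C=2\operatorname{tr}\Delta+\operatorname{tr}(A^{-1}\Delta^2)\le2\operatorname{tr}\Delta+(\operatorname{tr}\Delta)^2/\sigma .
$$
Let $\lambda_i$ and $\lambda_i'$ be the sorted eigenvalues of $L_{t_j}$ and $L_{t_{j+1}}$. Weyl's monotonicity theorem gives $\lambda_i\le\lambda_i'$. By concavity of the square root,
$$
\operatorname{tr}\Delta=\sum_i\Big(\sqrt{\lambda_i'+\sigma^2}-\sqrt{\lambda_i+\sigma^2}\Big)\le\sum_i\Big(\sqrt{\lambda_i'}-\sqrt{\lambda_i}\Big)=\delta .
$$
Both claims follow. ∎

### A.3 A Method without Refreshes

Take $H_t=\sqrt{(1+\operatorname{tr}L_{t-1})/m}\;I$ in Lemma A.1. Every step is then a cheap step of type (F1), with $\mathcal P$ the identity. If $\|G_t\|_F\le1$, then $1+\operatorname{tr}L_{t-1}\ge\operatorname{tr}L_t$, so
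$$
\sum_t\|G_t\|^2_{H_t^{-1}}\le\sqrt m\sum_{t:\,G_t\ne0}\frac{\operatorname{tr}L_t-\operatorname{tr}L_{t-1}}{\sqrt{\operatorname{tr}L_t}}\le2\sqrt{m\operatorname{tr}L_T}.
$$
Since $\sqrt{\operatorname{tr}L_T}\le S_T$, the regret is at most $\frac32\sqrt m\,(S_T+1)$.

## Appendix B. Proof of Theorem 5.1

The next lemma shows that the trace grows substantially between consecutive refreshes.

**Lemma B.1.** For Shampoo-Credit, $\delta_j\ge\rho^2\sigma_j$ for every $j<N$, and $\sum_jC_j\le7\rho^2(S_T+1)$.

*Proof.* Let $b_j=7\rho^2(S_{t_j}+1)-\sum_{i<j}C_i$. The trigger fires in phase $j$ when the cost within the phase first reaches $b_j$. We prove by induction that $b_j\ge3\rho^4\sigma_j$. This holds for $j=0$, because $b_0=7\rho^2$ and $\sigma_0=\rho^{-2}$.

Suppose it holds for some $j<N$. Then $C_j\ge3\rho^4\sigma_j$. If $\delta_j<\rho^2\sigma_j$, Lemma A.2 would give $C_j<(2\rho^2+\rho^4)\sigma_j\le3\rho^4\sigma_j$. Hence $\delta_j\ge\rho^2\sigma_j\ge1$.

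A single round costs at most $1/\sigma_j\le\rho^2\le\rho^2\delta_j$, so $C_j\le b_j+\rho^2\delta_j$. It follows that
$$
b_{j+1}=b_j-C_j+7\rho^2\delta_j\ge6\rho^2\delta_j .
$$
Since $\rho^2\le m$, we also have
$$
\rho^2\sigma_{j+1}=\rho^2\sigma_j+\rho^2\delta_j/m\le2\delta_j .
$$
Together these give $b_{j+1}\ge3\rho^4\sigma_{j+1}$, completing the induction.

The trigger does not fire in the last phase, and $b_N>0$. Thus $C_N\le b_N$, which proves the bound on the total cost. ∎

*Proof of Theorem 5.1.* Put $k=m/\rho^2\ge1$. By Lemma B.1, for $j<N$,
$$
\sigma_{j+1}=\sigma_j+\delta_j/m\ge(1+1/k)\sigma_j\ge2^{1/k}\sigma_j .
$$
Hence $2^{N/k}\le\sigma_N/\sigma_0\le1+S_T/k$, which is the stated bound on $N$. By (2), Lemma B.1 and $\rho\le m/\rho$,
$$
\operatorname{Regret}(T)\le\frac\rho2\Big(2S_T+\frac m{\rho^2}\Big)+\frac{7\rho}2(S_T+1)\le\frac92\rho S_T+\frac{4m}\rho .
$$
This is the stated regret bound. ∎

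## Appendix C. Proofs of Theorem 5.2 and Corollary 5.3

The key lemma says that if the stale cost of a phase greatly exceeds its fresh cost, then a determinant built from the envelope must drop.

**Lemma C.1.** Let $0\prec A\preceq A'$, $0\preceq M\preceq K$ and $\theta>0$. Define
$$
\Lambda=\theta I+K^{1/2}A^{-1}K^{1/2},\qquad\Lambda'=\theta I+K^{1/2}A'^{-1}K^{1/2}.
$$
Then
$$
\frac{\theta+\operatorname{tr}(A^{-1}M)}{\theta+\operatorname{tr}(A'^{-1}M)}\le\frac{\det\Lambda}{\det\Lambda'}.
$$

*Proof of Theorem 5.2.* Since $B\le T$, we have $\tau\le3T/B$. By (1), $S_T\le2\Gamma\sqrt T$.

Each phase has at most $\tau$ rounds, so $M_j\preceq K:=\tau\Sigma$. Let $\Lambda_j=\theta I+K^{1/2}A_j^{-1}K^{1/2}$. Lemma C.1 gives
$$
\log(1+C_j/\theta)\le F_j/\theta+\log\det\Lambda_j-\log\det\Lambda_{j+1}.
$$
Sum over $j$, and use Lemma A.2, $A_0=\sigma I$ and $\Lambda_{N+1}\succeq\theta I$. This yields
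$$
\sum_j\log\Big(1+\frac{C_j}\theta\Big)\le\frac{2S_T}\theta+\log\det\Big(I+\frac{\tau\Sigma}{\theta\sigma}\Big)\le\frac{2S_T}\theta+\Gamma\sqrt{\frac\tau{\theta\sigma}}.
$$
The last step applies $\log(1+x^2)\le x$, valid for $x\ge0$, to each eigenvalue. With our parameters, the right side is at most
$$
\frac{4B}{\rho^2}+\frac{\sqrt{3m}}\rho\le\frac{2(B+\sqrt m)}\rho=\frac B3 .
$$
Therefore at most $B/(3\log2)\le B/2$ phases have $C_j\ge\theta$. At most $T/\tau\le B/2$ phases last $\tau$ rounds. Every refresh ends a phase of one of these two kinds, so $N\le B$.

There are at most $B+1\le2B$ phases. The trigger ensures that each has $C_j\le\theta+g^2/\sigma$. By (2),
$$
\operatorname{Regret}(T)\le\frac{3\rho}2\Gamma\sqrt T+\frac B\rho\Big(\theta+\frac{g^2}\sigma\Big)=\frac{5\rho}2\Gamma\sqrt T+\frac{Bmg^2}{\rho\Gamma\sqrt T}.
$$
Substituting the value of $\rho$, and using $\rho\ge6$ in the last term, proves the theorem. ∎

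### C.1 Proof of Lemma C.1

Write $C=\operatorname{tr}(A^{-1}M)$ and $F=\operatorname{tr}(A'^{-1}M)$. Since $0\preceq M\preceq K$, there is a matrix $0\preceq Y\preceq I$ with $M=K^{1/2}YK^{1/2}$. Let
$$
E=\Lambda'^{-1/2}(\Lambda-\Lambda')\Lambda'^{-1/2}\succeq0 .
$$
Then
$$
C-F=\operatorname{tr}\big(Y(\Lambda-\Lambda')\big)=\operatorname{tr}\big(\Lambda'^{1/2}Y\Lambda'^{1/2}E\big)\le\|Y^{1/2}\Lambda'Y^{1/2}\|_{\rm op}\operatorname{tr}E .
$$
The matrix $Y^{1/2}\Lambda'Y^{1/2}$ is the sum of $\theta Y$ and a PSD matrix of trace $F$. Its spectral norm is therefore at most $\theta+F$. We conclude that
$$
\frac{\theta+C}{\theta+F}\le1+\operatorname{tr}E\le\det(I+E)=\frac{\det\Lambda}{\det\Lambda'},
$$
as required. ∎

### C.2 Proof of Corollary 5.3

We first construct an envelope by the argument of Ahlswede and Winter (2002). Let
$$
\iota=\log(mT^2)\ge1,\qquad K=\tau\Sigma_0+g^2\iota I,\qquad Y_t=\iota K^{-1/2}G_tG_t^\top K^{-1/2}.
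$$
Then $0\preceq Y_t\preceq I$, and the conditional mean of $Y_t$ is at most $(\iota/\tau)I$. Since $e^y\le1+2y$ on $[0,1]$, the conditional mean of $e^{Y_t}$ is at most $e^{2\iota/\tau}I$.

Fix a window of at most $\tau$ rounds. Applying the Golden–Thompson inequality $\operatorname{tr}e^{P+P'}\le\operatorname{tr}(e^Pe^{P'})$ once per round gives $\mathbb E\operatorname{tr}\exp(\sum_tY_t)\le me^{2\iota}$, with the sum taken over the window. By Markov's inequality, $\sum_tY_t\preceq3\iota I$ except with probability $me^{-\iota}=T^{-2}$.

Take a union bound over the longest window starting at each round. With probability at least $1-1/T$, the matrix $\Sigma=3K/\tau$ is a $\tau$-envelope. Subadditivity gives $\operatorname{tr}\Sigma^{1/2}\le\Gamma$. Since $B/3\le T/\tau\le B/2$,
$$
mg\sqrt B\le\Gamma\sqrt T\le\sqrt3\,\Gamma_0\sqrt T+2mg\sqrt{\iota B}.\tag{3}
$$

On this event Theorem 5.2 applies to the realized sequence, so disabling the trigger has no effect. By (3), the regret is $O(\Gamma\sqrt T)$.

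On the complementary event, use $\sigma\ge g$, $6\le\rho\le12$ and $S_T\le g\sqrt{mT}\le gT$ in (2). They give regret $O(gT+\Gamma\sqrt T)$. Hence $\mathbb E\operatorname{Regret}(T)\le O(\Gamma\sqrt T)$.

Finally, convexity and conditional unbiasedness give $\mathbb Ef(\bar X)-f(U)\le\mathbb E\operatorname{Regret}(T)/T$ for every $\|U\|_{\rm op}\le1$. The claim follows from (3). ∎

## Appendix D. Proofs of Theorems 4.2 and 5.4

The adversary combines a large oscillating rank-one gradient with a small persistent gradient of high rank. The oscillation adds little to either benchmark, but it penalizes any cheap step large enough to follow the persistent part. Since the method is deterministic, the adaptive construction below defines a fixed gradient sequence.

Let $\mathcal M$ be the $m^2$-dimensional space of $m\times n$ matrices supported on the first $m$ columns. The persistent gradients are drawn from the following subspace.

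**Lemma D.1.** There are an absolute constant $c_0\in(0,1]$ and a subspace $\mathcal E\subseteq\mathcal M$ such that $\dim\mathcal E\ge c_0m^2$ and $\|W\|_*\ge c_0\sqrt m\,\|W\|_F$ for all $W\in\mathcal E$.

We take $m_0\ge12$ to be a sufficiently large constant. In particular, $c_0m^2\ge2(m+3)$.

The adversary plays in *blocks*. A block stops as soon as the method refreshes after one of its rounds, and is then called *interrupted*. Otherwise it is *complete*.

**Lemma D.2.** Fix any state of a lazy method, a matrix $Y\in\mathcal E$, an amplitude $\kappa>0$ and an integer $\ell\ge1$. Put $\epsilon=\sqrt{c_0/(2\ell)}$. The adversary can play a block of at most $3\ell$ rounds with the following properties.

1. Its gradients are $G_t=\kappa(a_tV+b_tW)$, with $a_t\in\{0,\pm1\}$ and $b_t\in\{0,\epsilon\}$. Here $V$ has rank one, $W\in\mathcal E$, $\|V\|_F=\|W\|_F=1$ and $\langle W,Y\rangle=0$.
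2. At most $2\ell$ of the $a_t$ and at most $\ell$ of the $b_t$ are nonzero, and $|\sum_ta_t|\le1$. If the block is complete, then $\sum_ta_t=0$ and $\sum_tb_t=\ell\epsilon$.
3. The loss $\sum_t\langle G_t,X_t\rangle$ over the block is nonnegative.

We always take $Y$ to be the sum of the terms $b_tW$ from all earlier blocks. Outside the blocks, the adversary sends zero gradients. Let $c_1=c_0^{3/2}/\sqrt2$.

**Lemma D.3.** Suppose the adversary plays $J$ blocks with amplitude $\kappa$ and parameters $\ell_1,\dots,\ell_J$, of which $J'$ are interrupted. Then $\|G_t\|_F\le2\kappa$ for all $t$, and
$$
\operatorname{Regret}(T)\ge\kappa\bigg(c_1\sqrt{m\sum_{i\text{ complete}}\ell_i}-J'\bigg),\qquad S_T\le\kappa\Big(2\sum_{i=1}^J\sqrt{\ell_i}+\sqrt{mJ}\Big).
$$
If every $\ell_i\ge m$, the sequence also has a $1$-envelope with $\operatorname{tr}\Sigma^{1/2}\le3\kappa J$.

We also record a baseline bound. Let $G_t=\pm\kappa e_1e_1^\top$ with independent uniform signs. The learner's expected loss is zero, so Khintchine's inequality gives expected regret at least $\kappa\sqrt{T/2}$. Taking $\kappa=1$ or $\kappa=\Gamma$, and using $T\ge m^2$, we find that
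$$
\text{both overheads of every method are at least }1/3.\tag{4}
$$

*Proof of Theorem 4.2.* For an integer $1\le\ell\le T/(6B)$, the horizon contains $\lfloor T/(3\ell)\rfloor\ge2B$ disjoint intervals of $3\ell$ rounds. At least half of them, and hence at least $T/(12\ell)$, contain no scheduled refresh. A block played in such an interval is complete.

*Pathwise overhead.* By (4), we may assume $T\ge6B$. Take
$$
\ell=\min\{m^2,\lfloor T/(6B)\rfloor\},\qquad J=\lfloor m/\sqrt\ell\rfloor\ge\frac m{2\sqrt\ell},\qquad\kappa=\frac12 .
$$
There is room for $J$ complete blocks, since $T\ge12m^2\ge12m\sqrt\ell$. Lemma D.3 gives $S_T+m\le5m/2$ and $\operatorname{Regret}(T)\ge c_1m\ell^{1/4}/(2\sqrt2)$. The overhead is therefore $\Omega(\ell^{1/4})$.

*Envelope overhead.* By (4), we may assume $B\le m$. Play one complete block with $\kappa=\Gamma/3$ and $\ell=\lfloor T/(6B)\rfloor\ge T/(12B)\ge m$. By Lemma D.3, the sequence has a $1$-envelope with $\operatorname{tr}\Sigma^{1/2}\le\Gamma$, and its regret is at least $(c_1\Gamma/3)\sqrt{mT/(12B)}$. ∎

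*Proof of Theorem 5.4.* We treat the two overheads in turn.

*Envelope overhead.* By (4), we may assume $B\le\sqrt m$. Play $J=2B$ consecutive blocks with $\kappa=\Gamma/(6B)$ and $\ell=\lfloor T/(6B)\rfloor\ge m$. They fit in $T$ rounds, and at most $B$ are interrupted. By Lemma D.3, the sequence has a $1$-envelope with $\operatorname{tr}\Sigma^{1/2}\le\Gamma$, and
$$
\operatorname{Regret}(T)\ge\frac\Gamma{6B}\Big(c_1\sqrt{mT/12}-\sqrt m\Big)=\Omega\Big(\frac{\sqrt m}B\,\Gamma\sqrt T\Big).
$$

*Pathwise overhead.* Let $\rho$ be the maximum of $1$ and the overhead. By (4), it suffices to bound $\rho$ from below. Put
$$
k=\big\lfloor(c_1/15)^2m/\rho^2\big\rfloor\le m .
$$
If $k=0$, then $\rho>c_1\sqrt m/15$ and we are done. Assume $k\ge1$.

Let $\bar h=\lfloor\log_4(T/(8m^2))\rfloor$. Since $T\ge m^3$, we have $\bar h=\Omega(\log T)$. At each level $h=0,\dots,\bar h-1$, play $2k$ blocks with $\kappa=1/2$ and $\ell=4^h\lceil m/k\rceil^2$. All levels together take at most $8m^24^{\bar h}\le T$ rounds.

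Suppose that at least $k$ blocks of some level $h$ are complete. Consider the sequence that sends only zeros after that level, and write $x=2^h\lceil m/k\rceil$. For this sequence,
$$
J=2k(h+1)\le2kx,\qquad\sum_i\sqrt{\ell_i}\le4kx,\qquad m\le kx .
$$
Lemma D.3 gives
$$
S_T+m\le6kx,\qquad\operatorname{Regret}(T)\ge\tfrac12\big(c_1\sqrt{mk}-2k\big)x .
$$
The definition of $\rho$ then forces $c_1\sqrt{m/k}\le12\rho+2\le14\rho$. This contradicts $c_1\sqrt{m/k}\ge15\rho$, which holds by the choice of $k$.

Thus every level has more than $k$ interrupted blocks, each with its own refresh. It follows that $B\ge k\bar h=\Omega(m\log T/\rho^2)$, which is the desired bound. ∎

### D.1 Proof of Lemma D.1

We use Milman's form of Dvoretzky's theorem (Figiel et al., 1977). It provides an absolute constant $c'>0$ with the following property. If a norm on $\mathbb R^d$ satisfies $\|x\|\le b\|x\|_2$ and has mean $\mu$ on the Euclidean unit sphere, then $\|x\|\ge\mu\|x\|_2/2$ on some subspace of dimension at least $c'd(\mu/b)^2$.

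Apply this to the nuclear norm on $\mathcal M$, with $d=m^2$ and $b=\sqrt m$. A standard Gaussian $m\times m$ matrix has expected spectral norm at most $2\sqrt m$ and expected Frobenius norm at least $m/\sqrt2$. Its direction $W$ is uniform on the sphere and independent of its Frobenius norm. Hence $\mathbb E\|W\|_{\rm op}\le3/\sqrt m$.

Since $\|W\|_*\|W\|_{\rm op}\ge\|W\|_F^2=1$, Jensen's inequality gives $\mu\ge\sqrt m/3$. The lemma follows with $c_0=\min\{c'/9,1/6\}$. ∎

### D.2 Proof of Lemma D.2

Absorbing $\kappa$ into the operators $\mathcal P_t$ preserves their type and the sign of the loss, so we take $\kappa=1$. All admissible operators are self-adjoint and PSD. Write $\operatorname{tr}_{\mathcal M}\mathcal P$ for the sum of $\langle W,\mathcal PW\rangle$ over an orthonormal basis of $\mathcal M$.

Up to three homogeneous linear constraints leave a subspace of $\mathcal E$ of dimension at least $c_0m^2/2$. Averaging over an orthonormal basis of that subspace gives a unit matrix $W$ that meets the constraints and satisfies
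$$
\langle W,\mathcal PW\rangle\le\frac2{c_0m^2}\operatorname{tr}_{\mathcal M}\mathcal P.\tag{5}
$$

**Choosing directions for (F1) and (F2).** Let $X$ be the iterate at the start of the block. We find unit matrices $V$ and $W$, with $V$ of rank one and $W\in\mathcal E$ orthogonal to $X$ and $Y$, such that every operator allowed by the frame satisfies
$$
\langle V,\mathcal P_tW\rangle=0,\qquad\langle W,\mathcal P_tW\rangle\le\frac2{c_0}\langle V,\mathcal P_tV\rangle.\tag{6}
$$

For (F1), let $V$ maximize $\langle V,\mathcal PV\rangle$ among the coordinate matrices $e_ie_j^\top\in\mathcal M$. Then $\operatorname{tr}_{\mathcal M}\mathcal P\le m^2\langle V,\mathcal PV\rangle$. Choose $W$ by (5), orthogonal to $X$, $Y$ and $\mathcal PV$. This gives (6).

For (F2), let $u$ be a top unit eigenvector of $R$. Choose a unit $W\in\mathcal E$ that is orthogonal to $X$ and $Y$ and satisfies $Wu=0$. This is possible because there are only $m+2$ linear constraints. With $q_i$ the columns of $Q$, set
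$$
V=vu^\top,\qquad v=\sum_i\|W^\top q_i\|_2\,q_i .
$$
Then $\|v\|_2=\|W\|_F=1$ and $\langle V,\mathcal P_tW\rangle=v^\top QD_tQ^\top WRu=0$. Moreover,
$$
\langle W,\mathcal P_tW\rangle=\sum_i(D_t)_{ii}\,q_i^\top WRW^\top q_i\le\|R\|_{\rm op}\sum_i(D_t)_{ii}\|W^\top q_i\|_2^2=\langle V,\mathcal P_tV\rangle .
$$
Thus (6) holds in this case too.

**The block for (F1) and (F2).** Play $\ell$ pairs of rounds. In a pair starting at round $t$, choose $s\in\{\pm1\}$ with $s\langle V,X_t\rangle\ge0$, and send
$$
G_t=sV+\epsilon W,\qquad G_{t+1}=-sV .
$$
Properties 1 and 2 are immediate.

If the first round $t$ of pair $i$ is followed by a cheap step, put $p_i=\langle V,\mathcal P_tV\rangle$. By (6), the $V$-terms of this pair contribute the loss
$$
s\langle V,X_t-X_{t+1}\rangle=(1-\beta_t)s\langle V,X_t\rangle+p_i\ge p_i.\tag{7}
$$
If that round is followed by a refresh, the block stops and the contribution is $s\langle V,X_t\rangle\ge0$. In that case put $p_i=0$.

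The quantity $\langle W,X_t\rangle$ starts at zero. By (6) and $\beta_t\in[0,1]$, its absolute value grows by at most $2\epsilon p_i/c_0$ in the first cheap step of pair $i$. It does not grow in the second. The $W$-terms of the block therefore contribute at least
$$
-\ell\epsilon\cdot\frac{2\epsilon}{c_0}\sum_ip_i=-\sum_ip_i .
$$
Adding the two contributions proves property 3.

**The block for (F3).** Let $q_i$ and $q_j'$ be the columns of $Q$ and $Q'$, and let $\Pi$ project $\mathbb R^n$ onto its first $m$ coordinates. Set
$$
V=\frac1m\Big(\sum_iq_i\Big)\Big(\sum_j\|\Pi q_j'\|_2\,q_j'\Big)^{\!\top}.
$$
Since $\sum_j\|\Pi q_j'\|_2^2=m$, this is a unit rank-one matrix. Every operator allowed by the frame satisfies
$$
\langle V,\mathcal P_tV\rangle=\frac1{m^2}\sum_{i,j}(\Omega_t)_{ij}\|\Pi q_j'\|_2^2=\frac{\operatorname{tr}_{\mathcal M}\mathcal P_t}{m^2}.
$$

First play $\ell$ pairs $(sV,-sV)$, choosing the signs as above. If the block is interrupted during these pairs, its loss is nonnegative by the calculation in (7). Any unit $W\in\mathcal E$ orthogonal to $Y$ then gives all three properties.

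Otherwise, let $\mathcal P^*$ be the operator used in the latest cheap step, and put $p=\langle V,\mathcal P^*V\rangle$. The earlier operators dominate $\mathcal P^*$, so the loss so far is at least $\ell p$. By (5), choose a unit $W\in\mathcal E$, orthogonal to $Y$ and to the current iterate, with $\langle W,\mathcal P^*W\rangle\le2p/c_0$.

Now send $\epsilon W$ for $\ell$ rounds. The later operators are dominated by $\mathcal P^*$, so $|\langle W,X_t\rangle|\le2\ell\epsilon p/c_0$ throughout. These rounds contribute at least $-2\ell^2\epsilon^2p/c_0=-\ell p$. The total loss is nonnegative, and properties 1 and 2 hold by construction. ∎

### D.3 Proof of Lemma D.3

The norm bound follows from $\epsilon\le1$. Let $V_i$, $W_i$ and $\epsilon_i$ belong to block $i$, and let $Y\in\mathcal E$ be the final sum of the terms $b_tW_i$. Each block adds an increment orthogonal to the preceding sum. Therefore
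$$
\|Y\|_F^2\ge\sum_{i\text{ complete}}(\ell_i\epsilon_i)^2=\frac{c_0}2\sum_{i\text{ complete}}\ell_i .
$$
We have $Z_T=\kappa(Y+\sum_i\alpha_iV_i)$, where $|\alpha_i|\le1$ and $\alpha_i=0$ for complete blocks. The total loss is nonnegative and $\|V_i\|_*=1$. By Lemma D.1,
$$
\operatorname{Regret}(T)\ge\|Z_T\|_*\ge\kappa\big(c_0\sqrt m\,\|Y\|_F-J'\big),
$$
which proves the regret bound.

Within block $i$, we have $G_tG_t^\top\preceq2\kappa^2(a_t^2V_iV_i^\top+b_t^2W_iW_i^\top)$. Summing and using $2\ell_i\epsilon_i^2\le1$ gives
$$
L_T\preceq4\kappa^2\sum_i\ell_iV_iV_i^\top+\kappa^2\sum_iW_iW_i^\top .
$$
Each $V_iV_i^\top$ is a rank-one projection, and $\sum_iW_iW_i^\top$ has trace $J$. Subadditivity now gives the bound on $S_T$.

Finally, $\Sigma=2\kappa^2\sum_i(V_iV_i^\top+\epsilon_i^2W_iW_i^\top)$ is a $1$-envelope. If every $\ell_i\ge m$, then $2\epsilon_i^2\le1/m$, so $\operatorname{tr}\Sigma^{1/2}\le\sqrt2\,\kappa J+\kappa\sqrt J\le3\kappa J$. ∎
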